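# Finite Folds Undo Dependency Leakage Down to a Sharp Critical Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a learner's out-of-cluster loss when clustering errors leak validation samples into the training fold. Barnes and Dubrawski proved that their binomial block bootstrap is unbiased when both folds are infinite. We determine what is possible when they are finite. We give an exactly unbiased estimator whose variance bound includes the randomness of the folds. We then find an explicit critical leakage level $q^*$: for stable learners, the loss can be recovered at levels above $q^*$, and no estimator can recover it at levels below. This yields the minimax error for the leakage-free loss, up to universal constants, at every degree of stability. The results extend to uncertain and to bidirectional leakage.

## 1 Introduction

Cross-validation on clustered data should keep each cluster inside one fold. In practice the clusters are often estimated, as when hospital records are linked to patients by a matching algorithm. Matching errors put records of validation patients into the training fold, and a learner that exploits them appears better than it is. Barnes and Dubrawski [1] call this *dependency leakage*.

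Their binomial block bootstrap (B3) adds further leakage at several rates and extrapolates the loss to rate zero. Their main result, Theorem 3.2 of [1], proves consistency and unbiasedness as the folds become infinite, and computes the variance caused by resampling. It does not say how large the folds must be, or how much leakage given folds can remove.

We answer both questions. Suppose that the training fold has $N$ samples, each leaked with probability $p$. Suppose that the validation fold has $M$ samples and that the learner is evaluated at training size $n$. The answers depend on the solution $q^*\in(0,p]$ of

$$q^*=\frac{np}{N}\left(\frac{1-q^*}{1-p}\right)^2+\frac nM\left(\frac{p-q^*}{1-p}\right)^2 .$$

Our contributions are the following.

1. We prove a finite-fold version of all three statements of the B3 theorem, with an exponentially smaller bound on the resampling variance (Theorem 3.1).
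2. We prove that $q^*$ is a sharp threshold for all estimators. As the target level falls through $q^*$, the minimax error can jump from $o(1)$ to $1/2-o(1)$, which is the error of ignoring the data (Theorem 3.2).
3. We determine the minimax rate for the leakage-free loss (Theorem 3.3). Of the $np$ leaked samples in a typical training set, the effect of about $\min\{np,\ n^2p/N+n^2p^2/M\}$ cannot be removed. When this number is large, the rate is attained by deliberately leaving that much leakage in place.

## 2 Evaluating learners on dependent data

The closest work is [1] and its sequel [2]. The sequel gives conditions under which the loss is monotone and convex in the leakage, and it accelerates B3 with basis functions and sketching. We know of no earlier minimax rate or threshold for this problem. Our lower bounds apply to every estimator, including the regularized ones in [1, 2].

Other corrections use information that is unavailable here. Rabinowicz and Rosset [3] use a specified covariance structure. Gligić and Farahi [4] correct a kernel discrepancy using an audited subsample. Luo and Barber [5] prove limits on black-box tests of a learner's risk without contamination. Our limits are caused by contamination, and they hold even when the learner is completely known.

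We borrow several tools. Inverting a mixture with signed weights is standard in learning with label noise [6, 7]. Sampling a product of signed measures is the device behind probabilistic error cancellation [8]. Our variance calculation uses Hoeffding's decomposition [9]; see [10] for U-statistics of growing order. Building a hard functional from exponentially many hidden directions follows the approach of [11]. The step that hides the direction is a soft covering argument [12, 13], combined with Le Cam's method [15]. What is new is the matching of the upper and lower bounds at $q^*$, and the rates that follow.

## 3 The signed binomial estimator

After fixing notation, we treat one-way leakage at a known rate in Section 3.2. Section 3.3 allows an uncertain rate, and Section 3.4 allows leakage in both directions.

### 3.1 Problem setup

Let $P$ and $V$ be the unknown distributions of a labeled sample from the true training and validation clusters. Write $P_v=(1-v)P+vV$. As in [2], samples leak independently, so we observe independent folds

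$$\hat{\mathcal T}\sim P_p^{N},\qquad \hat{\mathcal V}\sim P_r^{M},\qquad 0<p<r\le 1 .$$

Until Section 3.4 we take $r=1$. Throughout, $1\le n\le N$. Our $p$ and $n$ correspond to $p_0$ and $n'$ in [1].

The loss takes values in $[0,1]$. Let $h(T;z)$ be the expected loss at $z$ of a learner $f$ trained on the $n$ samples $T$, presented in random order. The *loss at leakage level* $q\in[0,p]$ is

$$b(q)=\mathbb E_{T\sim P_q^n}\,\mathbb E_{z\sim V}\,h(T;z).$$

The target of B3 is $e_0=b(0)$.

A learner is *$\beta$-stable* if replacing one training sample changes $h$ by at most $\beta\in[0,1]$ (compare [14]). Every learner is $1$-stable. Put $\sigma=\min\{1,\beta\sqrt n\}$. Coupling the training sets gives

$$|b(q)-b(0)|\le \beta nq. \tag{1}$$

The minimax error is

$$\mathcal R(q)=\sup_{\beta\text{-stable learners}}\ \inf_{\hat b}\ \sup_{P,V}\ \big(\mathbb E(\hat b-b(q))^2\big)^{1/2}.$$

The first supremum includes the sample space and the loss. The estimator knows the learner and has unlimited computation. Reporting $1/2$ shows that $\mathcal R(q)\le 1/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

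### 3.2 Unidirectional leakage with known probability

The distribution at level $q$ is a signed combination of the two observed distributions:

$$P_q=cP_p-dP_r,\qquad c=c(q)=\frac{r-q}{r-p},\qquad d=d(q)=\frac{p-q}{r-p}.$$

Note that $c-d=1$. Algorithm 1 samples a term of the binomial expansion of $(cP_p-dP_r)^n$. Like B3, it injects validation samples into training. Unlike B3, it weights each run by the number injected and samples without replacement.

**Algorithm 1** Signed binomial estimator of $b(q)$

```
procedure SignedBinomial(f, T̂, V̂, p, q, n, t)
    c ← (1−q)/(1−p);  d ← c−1
    for j ← 1 to t do
        J ~ Binomial(n, d/(c+d))
        T′ ← n−J samples of T̂ and J samples of V̂,
              drawn without replacement and shuffled
        ℓ_j ← mean loss of f(· | T′) on V̂ \ T′
        Y_j ← 1/2 + (−1)^J (c+d)^n (ℓ_j − 1/2)
    end for
    return (Y_1 + … + Y_t)/t
end procedure
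```

The effect of finite folds is measured by

$$A(q)=\frac{np\,c^2}{N}+\frac{nr\,d^2}{M}. \tag{2}$$

**Theorem 3.1.** *Let $M\ge n+1$. The output $\hat b$ of Algorithm 1 has the following properties.*

1. *Consistency: for fixed $n$, $\hat b\to b(q)$ in mean square as $t,N,M\to\infty$.*
2. *Unbiasedness: $\mathbb E\hat b=b(q)$ for finite $t$, $N$ and $M$.*
3. *Variance: suppose $\rho:=nc/N\le1$. For an integer $1\le m\le M-n$, put $\alpha=A(q)M/(M-m)$. Then*

$$\operatorname{Var}\hat b\le\frac{\rho\sigma^2}{4}+\beta^2\Phi+\frac1{4m}+\frac{(c+d)^{2n}}{4t},\qquad
\Phi=\begin{cases}n\alpha&\text{if }\alpha\le q,\\ (e^{4n\alpha}-1)/4&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix A.2. □

**Remark.** At $q=0$, the resampling term is $\frac1{4t}\big(\frac{1+p}{1-p}\big)^{2n}$. With $t$ runs in total and the same bound $1/4$ on the variance of one loss, the formula of [1] gives $(n+1)\sum_i l_i^2/(4t)$. Here the $l_i$ are the Lagrange weights for extrapolating to zero. Applying these weights to the Chebyshev polynomial of $[p,1]$ shows that $\sum_i|l_i|\ge\frac12\big(\frac{1+\sqrt p}{1-\sqrt p}\big)^n$. Their bound is therefore at least $\frac1{16t}\big(\frac{1+\sqrt p}{1-\sqrt p}\big)^{2n}$ for every choice of levels. Algorithm 1 replaces $\sqrt p$ by $p$.

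The function $A$ decreases on $[0,p]$, with $A(0)>0$ and $A(p)=np/N\le p$. We can thus define the *critical level* $q^*\in(0,p]$ and the *critical count* $L$ by

$$A(q^*)=q^*,\qquad L=nq^* .$$

Our main result shows that the change in $\Phi$ near $q^*$ reflects a limit on every estimator.

**Theorem 3.2 (Sharp threshold).** *Let $0<\eta\le1$ and $\kappa=\eta^6/10^5$.*

1. *If $(1+\eta)q^*\le q\le p$ and $M\ge(1+\eta)n$, then*
$$\mathcal R(q)^2\le \frac{3\beta^2L}{p}+\frac1{\eta M}.$$
2. *If $0\le q\le(1-\eta)q^*$, then for every $M\ge1$,*
$$\mathcal R(q)\ge\tfrac12\big(1-5e^{-\kappa L}\big)\min\{1,\kappa\beta L\}.$$

*Proof.* See Appendices A.3 and A.4. □

**Remark.** Fix $p$, and let $n/N$ and $n/M$ converge to numbers in $(0,1)$ as $n\to\infty$. Then $q^*$ tends to some $q_\infty\in(0,p)$. If $n\beta\to\infty$ and $n\beta^2\to0$, the theorem gives

$$\mathcal R(q)\to0\quad(q_\infty<q\le p),\qquad\qquad \mathcal R(q)\to\tfrac12\quad(0\le q<q_\infty).$$

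Level zero is always below the threshold. The next theorem gives the resulting cost.

**Theorem 3.3 (Minimax rate).** *For all $p\le1/2$, $n\le N$, $M\ge1$ and $\beta\in[0,1]$,*

$$\mathcal R(0)\asymp\Psi(p):=\min\left\{1,\ \frac1{\sqrt M}+\sigma\sqrt{\frac nN}+\beta\big(\sqrt L+L\big)\right\},$$

*and*

$$L\asymp\min\left\{np,\ \frac{n^2p}{N}+\frac{n^2p^2}{M}\right\}.$$

*When $M\ge2n$, Algorithm 1 attains this rate as $t\to\infty$, with a suitable $q$ and its output clipped to $[0,1]$.*

*Proof.* See Appendix A.5. □

**Remark.** For arbitrary learners ($\beta=1$), uniformly consistent estimation of $e_0$ is possible if and only if

$$\frac{n+n^2p}{N}+\frac{1+n^2p^2}{M}\to0 .$$

At a fixed leakage rate, both folds must grow faster than $n^2$. For $\beta=1/n$ the rate is $M^{-1/2}+N^{-1/2}+q^*$, and $n=o(\min\{N,M\})$ suffices. When $n\asymp N$ we have $L\asymp np$, so in the worst case no correction improves on the uncorrected error by more than a constant factor.

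### 3.3 Unidirectional leakage with unknown probability

Suppose we know only that $p\in[p_-,p_+]\subset(0,1/2]$. Let $\mathcal R_{\rm unk}$ be the minimax error for $e_0$ when the inner supremum also ranges over this interval.

**Theorem 3.4.** $\mathcal R_{\rm unk}\asymp\min\{1,\ \Psi(p_-)+\beta n(p_+-p_-)\}$.

*Proof.* Put $q'=(p-p_-)/(1-p_-)$, so that $P_p=(1-p_-)P_{q'}+p_-V$. Run the estimator of Theorem 3.3 with rate $p_-$. It estimates $b(q')$ with error $O(\Psi(p_-))$, and (1) gives $|b(q')-e_0|\le2\beta n(p_+-p_-)$.

The lower bound of order $\Psi(p_-)$ follows by fixing $p=p_-$. For the other term, take samples in $\{0,1\}$, $V=\delta_1$, and $h=1-(1-\beta)^j$, where $j$ counts the ones in training. Let $q'=(p_+-p_-)/(1-p_-)$. The instances

$$(p,P)=(p_+,\delta_0)\quad\text{and}\quad(p,P)=(p_-,\operatorname{Bernoulli}(q'))$$

give the same law for the folds. Their targets differ by $1-(1-\beta q')^n\gtrsim\min\{1,\beta n(p_+-p_-)\}$. Every estimator errs by at least half this amount on one of them. □

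**Remark.** This kind of nonidentifiability is familiar [7]. It does not contradict Theorem 3.3 of [1], which recovers $p$ by minimizing a regression residual, because Assumption 1 of that theorem cannot hold. For any candidate rate, the true leakage levels are affine in the nominal ones. With infinite folds, the expected loss is therefore a polynomial of degree at most $n$ in the nominal level. The columns of the binomial matrix span all such polynomials, so every candidate has zero population residual.

### 3.4 Bidirectional leakage

Now let $r<1$, with $p$ and $r$ known. Define $q^*$ and $L$ through (2) as before. The test distribution must also be corrected:

$$V=\omega_2P_r-\omega_1P_p,\qquad \omega_1=\frac{1-r}{r-p},\qquad\omega_2=\frac{1-p}{r-p}.$$

Put $\omega=\omega_1+\omega_2$, which equals $1$ when $r=1$.

**Theorem 3.5.** *Under bidirectional leakage:*

1. *Theorem 3.2(1) holds with $\min\{N,M\}$ in place of $M$ and the bound multiplied by $\omega^2$.*
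2. *Theorem 3.2(2) holds with $\kappa=\eta^6/(10^5\omega^2)$.*
3. *Both rates in Theorem 3.3 hold if $p\le1/2$, $r\ge3/4$ and $N\ge\max\{2n,M\}$.*

The proofs in Appendices A.3–A.5 are written for this general case.

## 4 Numerical illustration

We evaluate (2) at the nominal sizes of the two real-data experiments in [1], where $n=100$ and $p=0.1$. These values are calculated from the formula; we ran no simulations.

| Dataset | $N$ | $M$ | $np$ | $q^*$ | $L$ |
|---|---|---|---|---|---|
| Census | 30368 | 221 | 10 | 0.0054 | 0.54 |
| Heart disease | 479 | 262 | 10 | 0.027 | 2.7 |

The validation term of (2) dominates for the census sizes, and the training term dominates for the heart disease sizes. The formula thus indicates which fold to enlarge.

## 5 Extensions

Several questions remain open. We have not determined the leading constant in Theorem 3.3 or the width of the transition at $q^*$, and $\kappa$ is not optimized. Our optimality claims concern data: the resampling bound in Theorem 3.1 is still exponential in $np$. The hard learners are constructed for the proofs, and particular families may admit better rates. This includes families with the monotone and convex loss curves of [2].

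## 6 Conclusions

The B3 theorem shows that infinite folds can undo all dependency leakage. Finite folds still permit exact unbiasedness, but they impose a sharp limit $q^*$ on accurate correction. The critical count $L=nq^*$ determines the contribution of leakage to the minimax error, which is of order $\beta(\sqrt L+L)$ until the error saturates.

## Appendix A: Proofs

### A.1 Variance lemmas

Write $R=P_q$, and write $\mu\varphi$ for the integral of $\varphi$ under $\mu$. A *kernel* is a symmetric function $g$ of $n$ samples, with values in $[0,1]$, that changes by at most $\beta$ when one argument is replaced.

We work with bounded positive semidefinite quadratic forms on $L^2(P+V)$, ordered by $\preceq$. Tensor products preserve this order. With $\psi=\varphi-R\varphi$, define

$$F(\varphi)=(R\varphi)^2,\qquad G(\varphi)=V\psi^2,\qquad \mathcal D_\Gamma(g)=(F+\Gamma)^{\otimes n}(g)-(R^ng)^2 .$$

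**Lemma A.1.** *Let $g$ be a kernel, and suppose $\Gamma\preceq\rho\operatorname{Var}_R+\alpha G$ with $0\le\rho\le1$ and $\alpha\ge0$. Then:*

*(a) $\mathcal D_\Gamma(g)\le\rho\sigma^2/4+\beta^2(e^{4n\alpha}-1)/4$.*

*(b) If also $\Gamma\preceq\operatorname{Var}_R$, then $\mathcal D_\Gamma(g)\le\rho\sigma^2/4+n\alpha\beta^2$.*

*Proof.* We begin with (b). Let $g_i$ be $g$ with its last $n-i$ arguments integrated under $R$, and let $D_i=g_i-g_{i-1}$. As a function of its last argument, $D_i$ has $R$-mean zero and oscillation at most $\beta$. Thus $|D_i|\le\beta$ and

$$\sum_iR^iD_i^2=\operatorname{Var}_{R^n}g\le\min\{1/4,\,n\beta^2/4\}=\sigma^2/4 .$$

Now use the identity

$$(F+\Gamma)^{\otimes n}-F^{\otimes n}=\sum_{i=1}^n(F+\Gamma)^{\otimes(i-1)}\otimes\Gamma\otimes F^{\otimes(n-i)} .$$

Since $(F+\Gamma)(\varphi)\le R\varphi^2$, the $i$th term at $g$ is at most $\rho R^iD_i^2+\alpha(R^{i-1}\otimes V)D_i^2$. Summing proves (b).

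For (a), expand $\big((F+\rho\operatorname{Var}_R)+\alpha G\big)^{\otimes n}$ according to the set $J$ of coordinates carrying $G$. By (b), the term $J=\emptyset$ is at most $(R^ng)^2+\rho\sigma^2/4$.

For $J\ne\emptyset$, centering $g$ under $R$ in every coordinate of $J$ gives a function bounded by $2^{|J|-1}\beta$. Because $(F+\rho\operatorname{Var}_R)(\varphi)\le R\varphi^2$, this term is at most $\alpha^{|J|}4^{|J|-1}\beta^2$. These bounds sum to $\beta^2((1+4\alpha)^n-1)/4$. □

We usually verify the hypotheses through a bound

$$\Gamma(\varphi)\le B\,P\psi^2+\alpha\,V\psi^2 . \tag{3}$$

Recall that $\operatorname{Var}_R\varphi=(1-q)P\psi^2+qV\psi^2$. Hence, if $B\le1-q$, part (a) applies with $\rho=B/(1-q)$. If also $\alpha\le q$, part (b) applies.

Given $N'\ge n$ samples $X_i\sim P_p$ and $M'\ge n$ samples $Y_j\sim P_r$, let $U(g)$ be the average of

$$\Big[\bigotimes_{s=1}^n(c\,\delta_{X_{i_s}}-d\,\delta_{Y_{j_s}})\Big]g$$

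over all tuples of distinct $i_1,\dots,i_n$ and distinct $j_1,\dots,j_n$.

**Lemma A.2.** *We have $\mathbb EU(g)=R^ng$ and $\operatorname{Var}U(g)\le\mathcal D_\Gamma(g)$, where $\Gamma$ satisfies (3) with*

$$\alpha=\frac{npc^2}{N'}+\frac{nrd^2}{M'},\qquad B=\frac{n(1-p)c^2}{N'}+\frac{n(1-r)d^2}{M'} .$$

*Proof.* Independence gives the mean. Write each factor as $R+c(\delta_X-P_p)-d(\delta_Y-P_r)$ and expand. With $(n)_j$ denoting a falling factorial,

$$U(g)=\sum_{k+l\le n}\frac{(n)_{k+l}}{k!\,l!}\,c^k(-d)^l\,U_{kl}.$$

Here $U_{kl}$ is the average, over $k$-subsets of the $X$'s and $l$-subsets of the $Y$'s, of

$$g_{kl}(x,y)=\Big[\bigotimes_{i\le k}(\delta_{x_i}-P_p)\otimes\bigotimes_{j\le l}(\delta_{y_j}-P_r)\otimes R^{n-k-l}\Big]g .$$

This function has mean zero in each argument, so terms with different index sets are orthogonal. Therefore

$$\mathbb EU(g)^2=\sum_{k+l\le n}\frac{(n)_{k+l}}{k!\,l!}\cdot\frac{(n)_{k+l}}{(N')_k(M')_l}\,c^{2k}d^{2l}\,\mathbb Eg_{kl}^2 .$$

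Since $(n)_{k+l}\le(n)_k(n)_l$ and $n\le N',M'$, the second fraction is at most $(n/N')^k(n/M')^l$. After this substitution, the sum is the multinomial expansion of $(F+\Gamma)^{\otimes n}(g)$ for

$$\Gamma=\frac{nc^2}{N'}\operatorname{Var}_{P_p}+\frac{nd^2}{M'}\operatorname{Var}_{P_r}.$$

Finally, $\operatorname{Var}_{P_v}\varphi\le P_v\psi^2$ gives (3). □

To handle the test point, hold out $m$ samples from $\hat{\mathcal V}$. If $r<1$, also hold out $m$ samples from $\hat{\mathcal T}$. Let $g^{(2)}$ and $g^{(1)}$ be the averages of $h(\cdot\,;z)$ over these two sets, respectively. Both are kernels.

**Lemma A.3.** *Suppose that, for every kernel $g$, a statistic $W(g)$ of the remaining samples has mean $R^ng$ and variance at most $\nu$. Then $\omega_2W(g^{(2)})-\omega_1W(g^{(1)})$ has mean $b(q)$ and variance at most $\omega^2\big(\nu+\frac1{4m}\big)$.*

*Proof.* Condition on the held-out samples. The conditional mean of $W(g^{(j)})$ is an average of $m$ independent variables in $[0,1]$, so $\operatorname{Var}W(g^{(j)})\le\nu+1/(4m)$. The claim follows from $V=\omega_2P_r-\omega_1P_p$ and the triangle inequality in $L^2$. □

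### A.2 Proof of Theorem 3.1

Here $r=1$. Let $\bar h_j$ be the average of $h(T;z)$ over all $T$ consisting of $n-j$ samples of $\hat{\mathcal T}$ and $j$ samples of $\hat{\mathcal V}$, and over all remaining $z$ in $\hat{\mathcal V}$. Since $(c-d)^n=1$,

$$\bar U:=\mathbb E[\hat b\mid\hat{\mathcal T},\hat{\mathcal V}]=\sum_{j=0}^n\binom nj c^{n-j}(-d)^j\,\bar h_j .$$

The conditional variance of $\hat b$ is at most $(c+d)^{2n}/(4t)$.

The statistic $\bar U$ is also the average of $U(g^{(2)})$ over all permutations of the validation fold. So $\mathbb E\bar U=b(q)$, which is Statement 2. Jensen's inequality gives $\operatorname{Var}\bar U\le\operatorname{Var}U(g^{(2)})$.

Apply Lemma A.2 with $N'=N$ and $M'=M-m$. Then $B/(1-q)=nc/N$, and the $\alpha$ of that lemma is at most $A(q)M/(M-m)$. Lemmas A.1 and A.3 give Statement 3. Taking $m=\lfloor M/2\rfloor$ gives Statement 1. □

### A.3 Above the threshold

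Let $M_0=M$ if $r=1$, and $M_0=\min\{N,M\}$ otherwise. Put $m=\lfloor\eta M_0/2\rfloor$. If $m=0$, the claim follows from $\mathcal R(q)\le1/2$. Otherwise $4m\ge\eta M_0$.

After holding out samples, each fold retains at least a fraction $1-\eta/2\ge1/(1+\eta)$ of its size, and $N',M'\ge n$. In Lemma A.2,

$$\alpha\le(1+\eta)A(q)\le(1+\eta)q^*\le q .$$

Also $B\le\alpha(1-p)/p$, because $r>p$. Hence $\rho=B/(1-q)\le\alpha/p\le1$. Lemma A.1(b) and $n\alpha\le2L$ give

$$\operatorname{Var}U(g)\le n\alpha\beta^2\Big(1+\frac1{4p}\Big)\le\frac{3\beta^2L}{p}.$$

Lemma A.3 now proves Theorems 3.2(1) and 3.5(1). □

### A.4 Below the threshold

We hide a small bias in one of $K$ coordinates. We choose $K$ so that the observed folds cannot detect the bias, while a training set at level $q$ can.

**The instances.** The sample space is $\{0\}\cup\{\pm1\}^K\subset\mathbb R^K$. Any $[0,1]$-valued function $h(T;z)$ that is symmetric in $T$ is the loss of a learner: give every sample the label zero, predict $h(T;z)$, and use absolute loss.

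For $|s|\le a\le1$, let $\Pi_k(a,s)$ put mass $1-a$ on $0$ and mass $2^{-K}(a+sz_k)$ on each $z\in\{\pm1\}^K$. *Instance $k$* is

$$P=\Pi_k(u,s_0),\qquad V=\Pi_k(1,s_1).$$

Then $P_v=\Pi_k(a_v,s_v)$, where $a_v=v+(1-v)u$ and $s_v=(1-v)s_0+vs_1$. The *null instance* has the same $u$ and zero biases. Let $\mathrm{TV}$ be the total variation distance between the null law of the folds and the uniform mixture of their laws under instances $1,\dots,K$. Put

$$I=\frac{Ns_p^2}{a_p}+\frac{Ms_r^2}{a_r}.$$

Suppose $b(q)$ has a common value on instances $1,\dots,K$ that differs from its null value by $\Delta$. The two squared errors of any estimate sum to at least $\Delta^2/2$. Integrating against the minimum of the two laws gives

$$\mathcal R(q)\ge\tfrac12\Delta\sqrt{1-\mathrm{TV}}\ge\tfrac12\Delta(1-\mathrm{TV}). \tag{4}$$

**Lemma A.4.** *(a) If $K=1$ and $I\le1/4$, then $\mathrm{TV}\le1/2$.*

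*(b) Suppose $0<\theta\le1/3$, $|s_p|\le\theta a_p$ and $|s_r|\le\theta a_r$. Then*

$$\mathrm{TV}\le\tfrac12\sqrt\delta+\delta,\qquad\text{where }\ \delta=K^{-\theta}e^{\theta(1+3\theta)I/2}.$$

*Proof.* Let $\Lambda_k$ be the likelihood ratio of instance $k$ to the null. A sample $z$ from the fold at level $v$ contributes the factor $1+z_ks_v/a_v$. All expectations below are under the null.

For (a), $\mathbb E\Lambda_1^2\le e^I$, so $\mathrm{TV}\le\frac12\sqrt{e^I-1}\le\frac12$.

For (b), Taylor's theorem gives, for $|x|\le\theta$,

$$\frac{(1+x)^{1+\theta}+(1-x)^{1+\theta}}2\le1+\frac{\theta(1+\theta)}{2(1-\theta)}x^2\le1+\frac{\theta(1+3\theta)}2x^2 .$$

Multiplying over samples yields $K^{-\theta}\mathbb E\Lambda_k^{1+\theta}\le\delta$. For $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le K\}$, it follows that

$$\mathbb E(\Lambda_k')^2/K\le\delta,\qquad\mathbb E(\Lambda_k-\Lambda_k')\le\delta .$$

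Conditionally on which samples equal $0$, the $\Lambda_k$ are i.i.d. with mean one. By Cauchy–Schwarz, the average of the $\Lambda'_k$ is within $\sqrt\delta$ of its conditional mean in $L^1$. Removing the truncation costs at most $2\delta$. Hence $2\,\mathrm{TV}=\mathbb E|K^{-1}\sum_k\Lambda_k-1|\le\sqrt\delta+2\delta$. □

**The least detectable bias.** For $q<q^*$ and $s>0$, choose the affine function $v\mapsto s_v$ with

$$s_p=\frac{s\,npc}{NA(q)},\qquad s_r=-\frac{s\,nrd}{MA(q)} . \tag{5}$$

Then $s_q=cs_p-ds_r=s$. Since $a_v\ge v$ and $A(q)\ge q^*$,

$$I\le\frac{Ns_p^2}{p}+\frac{Ms_r^2}{r}=\frac{ns^2}{A(q)}\le\frac{(ns)^2}{L}. \tag{6}$$

**Proof of Theorems 3.2(2) and 3.5(2).** Let $q\le(1-\eta)q^*$, and set

$$\theta=\frac\eta{10},\qquad\varepsilon=\frac{\theta\eta}\omega,\qquad\lambda=\frac{\varepsilon^2L}2,\qquad K=\big\lceil e^{(1+4\theta)\lambda}\big\rceil .$$

Then $\kappa L=\theta^2\lambda/5$. We may assume $5e^{-\kappa L}<1$. Use (5) with $s=\varepsilon q^*$, and take $u=s_0$.

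*The instances are valid.* Each term of (2) is at most $A(q)$, and $p-q\ge\eta p$. Therefore

$$\frac{|s_p|}p\le\frac s{pc}\le\varepsilon,\qquad\frac{|s_r|}r\le\frac s{rd}\le\frac\varepsilon\eta .$$

Both ratios are at most $\theta/\omega$, so $|s_1|=|\omega_2s_r-\omega_1s_p|\le\theta$.

Next, $c(0)/c(q)$ and $d(0)/d(q)$ are both at most $p/(p-q)\le1/\eta$. Since $s_0=c(0)s_p-d(0)s_r$, we get $0<u\le s/\eta\le\theta q^*$. In particular,

$$na_q\le n(q+u)\le(1-9\theta)L .$$

*The folds do not detect the bias.* By (6), $I\le2\lambda$. Lemma A.4(b) applies with $\delta\le e^{-\theta^2\lambda}$, so $\mathrm{TV}\le\frac32e^{-\kappa L}$.

*The learner detects it.* We use Bernstein's inequality [16]. A sum of independent centered variables, each bounded in absolute value by $H$ and with total variance at most $\nu$, is at least $x$ with probability at most $\exp\{-x^2/(2\nu+2Hx/3)\}$.

Let $S_k$ be the sum of the $k$th coordinates of $n$ samples from $P_q$, and let $S=\max_kS_k$. Put

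$$\tau_0=(1-\theta)\varepsilon L,\qquad\tau_1=(1-\theta/2)\varepsilon L .$$

Under the null, $S_k$ is centered with variance $na_q$. Since $\varepsilon\le\theta$,

$$\mathbb P(S\ge\tau_0)\le K\exp\Big\{-\lambda\frac{(1-\theta)^2}{1-8\theta}\Big\}\le Ke^{-(1+6\theta)\lambda}\le2e^{-\kappa L}.$$

Under instance $k$, $S_k$ has mean $\varepsilon L$ and variance at most $L$. Taking $H=2$ gives

$$\mathbb P(S\le\tau_1)\le\exp\Big\{-\frac{\theta^2\lambda}{4(1+\theta\varepsilon/3)}\Big\}\le e^{-\kappa L}.$$

Let $h_{\max}=\min\{1,\beta\theta\varepsilon L/4\}$. Define $h$ to be $0$ for $S\le\tau_0$, to be $h_{\max}$ for $S\ge\tau_1$, and to be linear in $S$ between. Replacing a sample changes $S$ by at most $2$, so $h$ is $\beta$-stable.

By symmetry, $b(q)$ is the same on instances $1,\dots,K$. It exceeds the null value by at least $h_{\max}(1-3e^{-\kappa L})$. Since $h_{\max}\ge\min\{1,\kappa\beta L\}$, inequality (4) completes the proof. □

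### A.5 Proof of Theorems 3.3 and 3.5(3)

Here $p\le1/2$ and $r\ge3/4$, so $1\le c\le3$, $d\le4p$ and $\omega\le3$. Put

$$\zeta=\frac nN+\frac{np}M,\qquad\bar L=np\min\{1,\zeta\}.$$

**The size of $L$.** We have $q^*\le\min\{p,A(0)\}\le\min\{p,16p\zeta\}$. If $q^*<p/2$, then $d(q^*)\ge p/2$, and so $q^*=A(q^*)\ge\frac3{16}p\zeta$. Thus $L\asymp\bar L$.

**Upper bound.** The case $M=1$ is trivial. Otherwise hold out $m=\lfloor M/2\rfloor$ samples as in Lemma A.3. This leaves $N'\ge\max\{n,N/2\}$ training samples and $M'\ge M/2$ validation samples. To cover $M'<n$, we use independent blocks in place of $U$. Set

$$n_1=\lfloor N'/n\rfloor,\qquad(w,n_2)=\begin{cases}(1,\lfloor M'/n\rfloor)&\text{if }M'\ge n,\\(M'/(2n),\,1)&\text{if }M'<n.\end{cases}$$

Then $n_1\ge N/(4n)$ and $wn_2\ge M/(4n)$.

For each $i\le n$, let $\hat Q_i$ be the empirical measure of $n_1$ unused training samples. Draw $\xi_i\sim\operatorname{Bernoulli}(w)$. If $\xi_i=1$, let $\hat V_i$ be the empirical measure of $n_2$ unused validation samples. Define

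$$\mu_i=\hat Q_i+\frac{d\,\xi_i}w(\hat Q_i-\hat V_i),\qquad W(g)=(\mu_1\otimes\dots\otimes\mu_n)g .$$

We report the estimate of Lemma A.3, clipped to $[0,1]$. If the validation samples run out, we report $1/2$. By Chebyshev's inequality this has probability at most $2/M'$. At a cost of $4/M$ in mean squared error, we may therefore analyze the unclipped estimate with an unlimited supply of validation samples.

The $\mu_i$ are then i.i.d., with total mass one and mean $R$. Thus $\mathbb EW(g)=R^ng$ and $\operatorname{Var}W(g)=\mathcal D_\Gamma(g)$, where $\Gamma(\varphi)=\operatorname{Var}(\mu_1\varphi)$. The second-moment identity holds for pairs of product functions by independence, and extends by bilinearity and continuity.

*Case $\zeta>1/128$.* Take $q=p$, so that $d=0$ and $\Gamma=\operatorname{Var}_R/n_1$. Lemma A.1(b) gives $\operatorname{Var}W(g)\le n\sigma^2/N$. By (1), the bias is at most $\beta np\le128\beta\bar L$.

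*Case $\zeta\le1/128$.* For any $q\in[0,p]$, conditioning on $\xi_1$ gives

$$\Gamma(\varphi)=\frac{1+2d+d^2/w}{n_1}\operatorname{Var}_{P_p}\psi+\frac{d^2}{wn_2}\operatorname{Var}_{P_r}\psi+\frac{d^2(1-w)}w(P_p\psi-P_r\psi)^2 .$$

The identity $R\psi=0$ implies $c(P_p\psi-P_r\psi)=-P_r\psi$. The last term vanishes unless $n_2=1$. So the last two terms sum to at most $d^2P_r\psi^2/(wn_2)$. Also $d\le2$ and $d^2/w\le\max\{4,64np^2/M\}=4$. Therefore

$$\Gamma(\varphi)\le\frac{36n}NP_p\psi^2+\frac{64np^2}MP_r\psi^2 .$$

This gives (3) with

$$B=64\Big(\frac nN+\frac{np^2}M\Big)\le\frac12,\qquad\alpha=64p\zeta=\frac{64\bar L}n\le\frac p2 .$$

If $n\alpha\le1$, take $q=0$ and use Lemma A.1(a). Otherwise take $q=\alpha$ and use Lemma A.1(b). In both cases the bias is at most $64\beta\bar L$, and

$$\operatorname{Var}W(g)\le\frac{B\sigma^2}2+14n\alpha\beta^2\lesssim\frac{n\sigma^2}N+\beta^2\bar L .$$

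The last step uses $\sigma^2\le n\beta^2$. Lemma A.3 now yields $\mathcal R(0)\lesssim\Psi(p)$.

If $r=1$ and $M\ge2n$, then $w=1$. Averaging the unclipped estimate over permutations of each fold gives $\bar U$ from Appendix A.2. By Jensen's inequality, Algorithm 1 attains the same rate as $t\to\infty$.

**Lower bound.** It suffices to prove each of the three terms separately, truncated at one. We use the instances of Appendix A.4. Whenever $K=1$ and $I\le1/4$, Lemma A.4(a) and (4) give $\mathcal R(0)\ge\Delta/4$.

*The term $M^{-1/2}$.* Take $K=u=1$ and $s_v=\varepsilon(v-p)/(1-p)$, with $\varepsilon=1/(2\sqrt M)$. Then $I\le1/4$. The $0$-stable loss $h(T;z)=(1+z)/2$ gives $\Delta=\varepsilon/2$.

*The term $\sigma\sqrt{n/N}$.* Take $K=u=1$ and $s_v=\varepsilon(r-v)/r$, with $\varepsilon=1/(2\sqrt N)$. Again $I\le1/4$. Put $\gamma=\sigma/(4\sqrt n)\le\beta$. Let $h$ be $(1+\gamma S)/2$ clipped to $[0,1]$, where $S$ is the sum of the training samples. This loss is $\beta$-stable.

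Suppose the samples are signs with mean $s\in[0,\varepsilon]$, and let $S'$ be the sum of $n-1$ of them. Then $\mathbb E(S')^2\le5n/4$, while $1/\gamma-1\ge3\sqrt n$. Markov's inequality gives

$$\frac{\partial}{\partial s}\mathbb Eh=\frac n2\,\mathbb E\big[h(S'+1)-h(S'-1)\big]\ge\frac{n\gamma}2\,\mathbb P\big(|S'|\le1/\gamma-1\big)\ge\frac{n\gamma}4 .$$

Hence $\Delta\ge n\gamma\varepsilon/4=\sigma\sqrt{n/N}/32$.

*The term $\beta(\sqrt L+L)$.* Take $\eta=1$, so that $\kappa\ge1/(9\cdot10^5)$. If $L\ge3/\kappa$, Appendix A.4 gives $\mathcal R(0)\gtrsim\min\{1,\beta L\}$, which suffices.

If $L<3/\kappa$, take $K=1$ and use (5) with $q=0$ and $u=s=\sqrt L/(3n)$. The chain (6) gives $I\le1/9$ and $|s_p|,|s_r|\le1/3$. Thus $|s_1|\le\omega/3\le1$, and the instance is valid.

Let $h=\beta$ if some training sample equals $-1$, and $h=0$ otherwise. Under instance $1$ we have $s_0=u$, so $P$ gives no mass to $-1$ and $e_0=0$. Under the null,

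$$e_0=\beta\big(1-(1-u/2)^n\big)\ge\beta\big(1-e^{-\sqrt L/6}\big)\gtrsim\beta(\sqrt L+L),$$

because $L$ is bounded by a universal constant. □
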